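\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MN}{\textup{MNCut}}
\newcommand{\err}{\textup{err}}
\newcommand{\reg}{\textup{reg}}
\newcommand{\Cut}{\textup{Cut}}
\newcommand{\Vol}{\textup{Vol}}

\title{Kernel Least Squares Representation with Thresholding\\ Separates Intersecting Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel least squares representation (KLSR) with thresholding builds an affinity matrix from a single ridge regression. Its known guarantee assumes a margin between within-cluster and between-cluster coefficients, and this margin vanishes where the clusters meet. We show that the method nevertheless separates intersecting polynomial manifolds, with no condition on the angle, the order of tangency, or the dimension of the intersection. First, in every dimension $r\ge2$, we prove that the balanced normalized cut recovers all but a fraction $\delta$ of the labels for all but $O(1/\delta)$ of the dyadic thresholds in any finite range. Second, for closed curves, we prove that ordinary spectral clustering succeeds and that the relative eigen-gap tends to infinity. Finally, we show that thresholding is necessary: without it, the method fails on two parallel circles at any distance. The results are large-sample statements for polynomial kernels of high degree and for wide Gaussian kernels.
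\end{abstract}

\section{Introduction}
Many data sets lie near a union of manifolds, one for each class. When the manifolds are well separated, a neighborhood graph is enough to cluster them. When they cross, such a graph joins them along the intersection. The known remedies estimate tangent spaces or restrict the turning of paths, and their guarantees require the manifolds to meet at a positive angle \cite{ACL,ALZ,GHL}.

The AutoSC method of Fan, Tu, Zhang, Zhao and Zhang \cite{Fan} uses a simpler affinity. From a kernel matrix $\bm K$ it computes $\bm C=(\bm K+\lambda\bm I)^{-1}\bm K$ and keeps the $\tau$ entries of largest absolute value in each column. For data on a union of polynomial manifolds, Theorem C.3 of \cite{Fan} gives conditions under which no kept entry joins two manifolds. These conditions include a margin between within-manifold and between-manifold coefficients. Two coinciding samples have the same column in $\bm C$, so there is no such margin at an intersection.

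This paper asks \emph{whether thresholded KLSR can tell which manifold is which when the manifolds intersect.} The construction contains no step designed for that purpose. Our contributions are the following.
\begin{itemize}
\item For manifolds of dimension $r\ge2$ with arbitrary intersections, we prove that the balanced normalized cut of the KLSR graph recovers the manifolds for most thresholds (Theorem \ref{thm:cut}). This includes every arrangement of distinct subspaces of a common dimension $r+1$.
\item For closed curves with arbitrary crossings, tangencies and cusps, we prove that the spectral algorithm itself succeeds. The relative eigen-gap, by which AutoSC ranks its candidates, tends to infinity (Theorem \ref{thm:curve}).
\item We prove that the spectral conclusion is false without thresholding, even for disjoint curves (Proposition \ref{prop:need}).
\end{itemize}
To our knowledge, these are the first guarantees for a kernel self-expressive affinity on intersecting curved manifolds. We also know of no earlier guarantee for a pairwise affinity that allows tangencies of every order.

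\section{Related work}
\paragraph{Clustering intersecting manifolds}
Belkin et al.\ \cite{BQWZ} described how a distance-based Laplacian behaves near an intersection. Intersections have been resolved by multiway affinities \cite{ACL}, local PCA \cite{ALZ}, and paths with angle constraints \cite{GHL}. These are the closest earlier guarantees. They cover general smooth manifolds, whereas ours are algebraic, but they need an angle condition. Algebraic structure is used explicitly by generalized PCA \cite{VMS} and, through multiway affinities, by kernel spectral curvature clustering \cite{CAL}. On exact data one could also compute the equations of the union and decompose it symbolically. Our subject is what ridge regression achieves without such steps.

\paragraph{Thresholded representations}
Thresholding has been applied to inner products \cite{HB}, ridge coefficients \cite{PYT}, and kernel ridge coefficients \cite{ZPWY,Fan}. The usual goal of the analysis is to exclude all wrong edges. We allow wrong edges and compare their weight with the cost of cutting a manifold.

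\paragraph{Polynomial projection kernels}
The large-sample limit of $\bm C$ is a Christoffel--Darboux kernel, whose rank is a Hilbert function \cite{PPL}. Wide Gaussian kernels are known to reduce to polynomial regression \cite{BATU}. Our comparison of sampling densities follows Korous's argument \cite[Section 7.1]{Sz}. Theorem \ref{thm:cut} was suggested by the logarithmic excess over the area law for sharp spectral cutoffs \cite{GK,Wolf}, which also holds on spheres \cite{BMO}.

\section{Thresholded KLSR on Intersecting Manifolds}
\subsection{Preliminary Knowledge}
Given samples $\bm x_1,\dots,\bm x_n$, let $\bm C=(\bm K+\lambda\bm I)^{-1}\bm K$. Set its diagonal to zero, take absolute values, keep the $\tau$ largest entries of each column, and scale each column to have sum one. Call the result $\bm B$, and let
\[
\bm A=(\bm B+\bm B^\top)/2,\qquad \bm D=\textup{diag}(\bm A\bm 1),\qquad \bm L=\bm I-\bm D^{-1/2}\bm A\bm D^{-1/2}.
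\]
This is the construction in Algorithm 1 of \cite{Fan}. We omit its initial scaling of the samples to unit length, which does nothing if the data lie on the unit sphere. Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $\bm L$, and put $\bar\sigma=\frac1k\sum_{i\le k}\sigma_i$. For a partition $\mathcal S=\{S_1,\dots,S_k\}$, define
\[
\MN(\mathcal S)=\sum_{i=1}^k\frac{\Cut(S_i,S_i^c)}{\Vol(S_i)},\qquad
\reg(\bm L)=\frac{\sigma_{k+1}-\bar\sigma}{\bar\sigma+\varepsilon}.
\]
Here $\Cut$ sums the entries of $\bm A$ between two sets, and $\Vol$ sums degrees. Spectral clustering normalizes the rows of the matrix of the first $k$ eigenvectors and applies $k$-means. We allow any constant-factor approximation to $k$-means.

We use a random version of the polynomial model of \cite{Fan}, with latent variables on spheres.

\begin{definition}[Polynomial Random Model]\label{def:model}
Let $Z$ be the disjoint union of $k\ge2$ copies $Z_1,\dots,Z_k$ of the sphere $\mathbb S^r$. Let $\omega$ be the uniform probability measure on each copy. Let $\mu=w\omega$ be a probability measure on $Z$, with $w$ positive and Lipschitz. On $Z_j$, let $g:Z\to\mathbb R^m$ be given by a polynomial map $g_j$ of degree $p_j\ge1$. Assume that
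\begin{enumerate}
\item[(a)] the degree-$p_j$ part of $g_j$ is nonzero at every $z\in\mathbb C^{r+1}\setminus\{0\}$ with $\sum_i z_i^2=0$;
\item[(b)] $g_j$ maps the complex sphere $\{\sum_i z_i^2=1\}$ birationally onto its image;
\item[(c)] the Zariski closures of the sets $g_j(\mathbb S^r)$ are distinct.
\end{enumerate}
Draw $z_1,\dots,z_n$ independently from $\mu$. The sample $\bm x_a$ is any point within distance $\xi$ of $g(z_a)$.
\end{definition}

Conditions (a) and (b) concern each parametrization separately, and every injective affine map satisfies them. For $r=1$, the $g_j$ are closed curves whose coordinates are trigonometric polynomials, and (a) says that their degree is exactly $p_j$. Only (c) concerns the relative position of the manifolds.

The true partition $\mathcal S^*$ groups the samples by sphere. The distance between two partitions is the fraction of samples on which they differ after the best relabeling. We write $\err(\mathcal S)$ for the distance to $\mathcal S^*$. ``With high probability'' means with probability tending to one as $n\to\infty$, with all other parameters fixed.

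\begin{definition}[Order]
Let $W=\{F\circ g:\ F\text{ a polynomial of degree at most }q\}$, and let $P(z,z')$ be the kernel of the orthogonal projection onto $W$ in $L^2(\mu)$. A setting of the kernel, $\lambda$ and $\xi$ has \emph{order $q$} if, with high probability,
\begin{equation}\label{eq:order}
\max_{a,b}|nC_{ab}-P(z_a,z_b)|\le 1/q .
\end{equation}
\end{definition}

Both kernels used in \cite{Fan} attain every order. All proofs are in the appendix.

\begin{proposition}\label{prop:order}
For every $q$, the following settings have order $q$ when $\xi\ge0$ is small enough:
\begin{enumerate}
\item[(i)] the kernel $(\bm x^\top\bm y+b)^q$ with $b>0$, and $\lambda=\lambda' n$ for any small enough $\lambda'>0$;
\item[(ii)] the kernel $\exp(-\|\bm x-\bm y\|^2/(2\varsigma^2))$ for any large enough $\varsigma$, and $\lambda=\varsigma^{-2q-1}n$.
\end{enumerate}
\end{proposition}

\subsection{Normalized Cut in Dimension Two and Higher}
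\begin{theorem}\label{thm:cut}
Let $r\ge2$ and $0<\beta<\min_j\mu(Z_j)$. There are constants $\ell_0$ and $\Gamma$, depending only on the model and $\beta$, with the following property. For $\tau=\lfloor2^{-\ell}n\rfloor$, let $\mathcal S_\ell$ minimize $\MN$ among the partitions into $k$ clusters of at least $\beta n$ samples each. Then for every $J\ge1$, all $q\ge q_0(J)$, and every setting of order $q$, with high probability
\[
\sum_{\ell=\ell_0+1}^{\ell_0+J}\err(\mathcal S_\ell)\le\Gamma .
\]
\end{theorem}

The bound does not grow with $J$, so at most $\Gamma/\delta$ of the thresholds give an error above $\delta$. A good threshold can be found without labels: choose the $\mathcal S_\ell$ with the smallest total distance to the other candidates. By the triangle inequality, its error is at most $3\Gamma/J$.

The proof compares two budgets. On one manifold, $P$ has an oscillating tail of size $q^{(r-1)/2}\theta^{-(r+1)/2}$ at distance $\theta$. A cut through the manifold therefore severs squared coefficients of total order $q^{r-1}$ at \emph{each} dyadic distance. The intersections, however complicated, impose only $O(q^{r-1})$ linear conditions on $W$. They change $P$ by a squared mass $O(q^{r-1})$ over \emph{all} scales together. Thresholding selects one scale, and at most scales the change is negligible.

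\subsection{Relative Eigen-Gap for Curves}
For curves we can control every column of $\bm C$. This gives a guarantee for the spectral algorithm, for every small ratio $\tau/n$ and with no balance constraint.

\begin{theorem}\label{thm:curve}
Let $r=1$. There are $\alpha_0>0$ and a finite set $Y\subset Z$, depending only on the model, with the following property. Let $0<\alpha\le\alpha_0$, $\tau=\lfloor\alpha n\rfloor$ and $q\ge q_0(\alpha)$, and take a setting of order $q$. Then with high probability:
\begin{enumerate}
\item[(i)] every edge between different curves has an endpoint $a$ with $z_a$ within $q^{-1/2}$ of $Y$;
\item[(ii)] $\bar\sigma\le\Gamma q^{-1/2}\log q$ and $\sigma_{k+1}\ge1/(\Gamma\log^3q)$;
\item[(iii)] $\reg(\bm L)\ge\sqrt q/(\Gamma\log^4q)$ whenever $0<\varepsilon\le q^{-1/2}$;
\item[(iv)] spectral clustering has error at most $\Gamma q^{-1/2}\log^4q$.
\end{enumerate}
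Here $\Gamma$ depends only on the model, $\alpha$, and the approximation factor for $k$-means.
\end{theorem}

Thus $\bm L$ has exactly $k$ very small eigenvalues even when the union of the curves is connected. Parts (ii) and (iv) also hold without any estimate of a tangent direction.

\subsection{Discussion on Thresholding}
One might expect a high order alone to be sufficient. The next example shows that it is not.

\begin{proposition}\label{prop:need}
Consider the circles $(\cos t,\sin t,\pm s)$ with the uniform measure, for any $s>0$. For all large $q$, the normalized Laplacian of the unthresholded limiting affinity $|P(z,z')|$ has $\sigma_2=\sigma_3>0$. Every eigenfunction for this eigenvalue is orthogonal to the indicator of each circle.
\end{proposition}

Here the second eigenfunction is uncorrelated with the labels, and the relative eigen-gap for $k=2$ is at most $1$. Theorem \ref{thm:curve} applies to the same data once the affinity is thresholded.

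\section{Conclusion}
We have shown that thresholded KLSR separates polynomial manifolds regardless of how they intersect. The results have three limitations. They are asymptotic, with $\tau$ proportional to $n$ and with $\lambda/n$ and $\xi$ possibly very small as functions of $q$. The manifolds have a common dimension and are parametrized by spheres. For $r\ge2$ the guarantee concerns the normalized cut, and we have not proved it for the spectral relaxation.

\begin{thebibliography}{99}\small
\bibitem{ACL} E. Arias-Castro, G. Chen, G. Lerman. Spectral clustering based on local linear approximations. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{ALZ} E. Arias-Castro, G. Lerman, T. Zhang. Spectral clustering based on local PCA. \emph{JMLR} 18, 2017.
\bibitem{BATU} S. Barthelm\'e, P.-O. Amblard, N. Tremblay, K. Usevich. Gaussian process regression in the flat limit. \emph{Ann. Statist.} 51, 2023.
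\bibitem{BQWZ} M. Belkin, Q. Que, Y. Wang, X. Zhou. Graph Laplacians on singular manifolds. arXiv:1211.6727, 2012.
\bibitem{BMO} C. Beltr\'an, J. Marzo, J. Ortega-Cerd\`a. Energy and discrepancy of rotationally invariant determinantal point processes in high dimensional spheres. \emph{J. Complexity} 37, 2016.
\bibitem{BE} P. Borwein, T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{CAL} G. Chen, S. Atev, G. Lerman. Kernel spectral curvature clustering. \emph{ICCV Workshops}, 2009.
\bibitem{Fan} J. Fan, Y. Tu, Z. Zhang, M. Zhao, H. Zhang. A simple approach to automated spectral clustering. \emph{NeurIPS}, 2022. arXiv:2107.12183.
\bibitem{GHL} N. Garc\'ia Trillos, P. He, C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. \emph{JMLR} 24, 2023.
\bibitem{GK} D. Gioev, I. Klich. Entanglement entropy of fermions in any dimension and the Widom conjecture. \emph{Phys. Rev. Lett.} 96, 2006.
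\bibitem{Ha} R. Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.
\bibitem{HB} R. Heckel, H. B\"olcskei. Robust subspace clustering via thresholding. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem{PPL} E. Pauwels, M. Putinar, J.-B. Lasserre. Data analysis from empirical moments and the Christoffel function. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{PSZ} R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! arXiv:1411.2021, 2014.
\bibitem{PYT} X. Peng, Z. Yi, H. Tang. Robust subspace clustering via thresholding ridge regression. \emph{AAAI}, 2015.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. AMS, 1975.
\bibitem{VMS} R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. \emph{IEEE TPAMI} 27, 2005.
\bibitem{Wolf} M. Wolf. Violation of the entropic area law for fermions. \emph{Phys. Rev. Lett.} 96, 2006.
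\bibitem{ZPWY} L. Zhen, D. Peng, W. Wang, X. Yao. Kernel truncated regression representation for robust subspace clustering. \emph{Inform. Sci.} 524, 2020.
\end{thebibliography}

\appendix
\section{More theoretical results}
Constants in $\lesssim$ and $O(\cdot)$ depend only on the model unless stated otherwise. Unmarked norms of functions are $L^2(\mu)$ norms, which are equivalent to $L^2(\omega)$ norms. For points on the same sphere, $\theta(z,z')$ is their geodesic distance.

We use two standard sampling facts. For a fixed bounded measurable $F$, Hoeffding's inequality and a union bound give, with high probability,
\[
\max_a\Big|\frac1n\sum_{b\ne a}F(z_a,z_b)-\int F(z_a,\cdot)\,d\mu\Big|=o(1).
\]
Also, the empirical measure converges uniformly over spherical caps. Since $q$ and $\alpha$ are fixed before $n\to\infty$, we pass between such sums and integrals without further comment.

\subsection{The limiting kernel}
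Let $H_N$ be the space of polynomials of degree at most $N$ on $\mathbb S^r$. Its dimension is $2N^r/r!+O(N^{r-1})$. Its projection kernel $\Pi_N$ in $L^2(\omega)$ is the Jacobi polynomial $P_N^{(r/2,\,r/2-1)}(\cos\theta)$, scaled to equal $\dim H_N$ at $\theta=0$. Theorems 7.32.2 and 8.21.8 of \cite{Sz} give
\begin{align}
N^{-\frac{r-1}2}|\Pi_N|&\lesssim\theta^{-\frac{r+1}2}(\pi-\theta)^{-\frac{r-1}2},\label{eq:upper}\\
N^{-\frac{r-1}2}\Pi_N&=\kappa_r\frac{\cos\big((N+\frac r2)\theta-\frac{(r+1)\pi}4\big)}{(\sin\frac\theta2)^{(r+1)/2}(\cos\frac\theta2)^{(r-1)/2}}+o(1).\label{eq:darboux}
\end{align}
Here $\kappa_r>0$, and \eqref{eq:darboux} holds uniformly on compact subsets of $(0,\pi)$ as $N\to\infty$.

On a sphere $Z_j$, let $P_N^w$ be the projection kernel of $H_N$ in $L^2(\mu)$. The operator $Gv=\Pi_N(wv)$ on $H_N$ satisfies $G\succeq(\min w)I$. If $v$ represents a functional on $H_N$ in $L^2(\omega)$, then $G^{-1}v$ represents it in $L^2(\mu)$. For any $z$ we have $w(z)G^{-1}v-v=G^{-1}\Pi_N((w(z)-w)v)$. Since $w$ is Lipschitz,
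\begin{equation}\label{eq:korous}
\|w(z)G^{-1}v-v\|\lesssim\|\theta(z,\cdot)\,v\|.
\end{equation}
Taking $v=\Pi_N(z,\cdot)$ and using \eqref{eq:upper}, we get
\begin{equation}\label{eq:row}
\|w(z)P_N^w(z,\cdot)-\Pi_N(z,\cdot)\|\lesssim N^{(r-1)/2}\qquad\text{for every }z.
\end{equation}

Put $N_j=p_jq$ and $H=\bigoplus_jH_{N_j}$, so that $W\subset H$. Let $Q$ be the projection kernel of $H\ominus W$ in $L^2(\mu)$. Let $\Pi=\bigoplus_j\Pi_{N_j}$, which is zero between different spheres. Define
\[
U(z,z')=q^{-\frac{r-1}2}w(z)P(z,z'),\qquad M=q^{-\frac{r-1}2}\Pi,\qquad E=U-M .
\]
By \eqref{eq:row},
\begin{equation}\label{eq:split}
E(z,z')=E_0(z,z')-q^{-\frac{r-1}2}w(z)Q(z,z'),\qquad \sup_z\|E_0(z,\cdot)\|\lesssim1,
\end{equation}
where $E_0$ is zero between different spheres.

\begin{lemma}\label{lem:budget}
We have $\iint E^2\,d\mu\,d\mu\lesssim1$, uniformly in $q$.
\end{lemma}
\begin{proof}
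By (a), $g_j$ extends to a morphism on the projective quadric, given by forms of degree $p_j$ with no common zero. By (b), its image has dimension $r$ and degree $2p_j^r$. By (c), the union of the images has degree $\sum_j2p_j^r$. The real sphere is Zariski dense in the quadric, so $\dim W$ is the value at $q$ of the Hilbert function of this union. Hence \cite[Section I.7]{Ha}
\[
\dim W=\sum_j2p_j^rq^r/r!+O(q^{r-1}).
\]
The same formula holds for $\dim H$. Thus $\iint Q^2\,d\mu\,d\mu=\dim H-\dim W\lesssim q^{r-1}$, and \eqref{eq:split} gives the claim.
\end{proof}

\subsection{The entries kept by thresholding}
Scaling a column of $\bm C$ does not change $\bm B$. By \eqref{eq:order}, we may therefore take the entries of column $a$ to be
\[
\widehat U_{ab}=|U(z_a,z_b)|+O(1/q),\qquad b\ne a .
\]
Write $a\to b$ if entry $b$ of column $a$ is kept. For $\tau=\lfloor\alpha n\rfloor$, put
\[
\rho=\alpha^{1/r},\qquad T=\rho^{-(r+1)/2}.
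\]

\begin{lemma}\label{lem:keep}
There are positive constants $\alpha_0,c_0,c_1,\delta_0$, depending only on the model, with the following property. Call an index $a$ \emph{regular} if
$\mu\{|E(z_a,\cdot)|>c_0T\}\le\delta_0\alpha$.
Let $h=c_1\rho$, and write $a\sim a'$ if $z_a,z_{a'}$ lie on one sphere at distance at most $h/2$. If $\alpha\le\alpha_0$ and $q\ge q_0(\alpha)$, then with high probability:
\begin{enumerate}
\item[(i)] if $a$ is regular and $a\to b$, then $|U(z_a,z_b)|>c_0T$ and $c_0T\le\widehat U_{ab}\le2|U(z_a,z_b)|$;
\item[(ii)] for every set $I$ of regular indices, every $f\in\mathbb R^n$ and $s\in\{1,2\}$,
\[
\sum_{a,a'\in I,\ a\sim a'}|f_a-f_{a'}|^s\lesssim\sum_{a\in I}\ \sum_{b:\,a\to b}|f_a-f_b|^s .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Consider the part of the annulus $\Lambda\rho\le\theta(z_a,\cdot)\le2\Lambda\rho$ where the cosine in \eqref{eq:darboux} has absolute value at least $1/2$. For a suitable constant $\Lambda$, small $\alpha$ and large $q$, it has measure at least $3\alpha$. On it $|M|>3c_0T$ for a suitable $c_0$. If $\delta_0\le1$ and $a$ is regular, then $|U(z_a,\cdot)|>2c_0T$ on a set of measure at least $2\alpha$. So every kept entry is at least $2c_0T-O(1/q)$, which gives (i).

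(ii) By \eqref{eq:upper}, $\mu\{|M(z_a,\cdot)|>\Lambda' T\}\le\alpha/4$ for a constant $\Lambda'$. If $\delta_0\le1/4$ and $a$ is regular, then $|U(z_a,\cdot)|>(\Lambda'+c_0)T$ on a set of measure at most $\alpha/2$. Consequently $a\to b$ whenever $b\ne a$ and
\begin{equation}\label{eq:kept}
|M(z_a,z_b)|>(\Lambda'+3c_0)T,\qquad |E(z_a,z_b)|\le c_0T .
\end{equation}
Fix $\zeta>0$ such that every cap of radius $t/2\le1$ has measure at least $4\zeta t^r$.

In the cap of radius $h$ about $z_a$, the amplitude in \eqref{eq:darboux} is $\gtrsim c_1^{-(r+1)/2}T$, and the phase equidistributes as $q\to\infty$. For large $q$, the first condition in \eqref{eq:kept} therefore fails on a part of this cap of measure $\lesssim c_1^{(r+1)/2}h^r$. Choose $c_1\le1$ to make this measure at most $\zeta h^r/3$, and then choose $\delta_0\le\zeta c_1^r/3$. A regular column now keeps all but at most $\zeta nh^r$ of the samples in its cap.

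Let $a\sim a'$ be regular. The cap of radius $h/2$ about $z_a$ lies in both caps of radius $h$. So at least $\zeta nh^r$ indices $b$ satisfy both $a\to b$ and $a'\to b$. Average the inequality $|f_a-f_{a'}|^s\le2|f_a-f_b|^s+2|f_{a'}-f_b|^s$ over these $b$. Each $a$ has $O(nh^r)$ partners $a'$, so summing gives (ii).
\end{proof}

\section{Proof for the theoretical results}
\subsection{Proof for Proposition \ref{prop:order}}
\begin{proof}
In this proof constants may depend on $q$. Write $\lambda=\lambda'n$, and let $\varphi(z)$ list an orthonormal basis of $W$, so that $P(z,z')=\varphi(z)^\top\varphi(z')$. If $\bm K_1=\Phi^\top\Sigma\Phi$ with $\Sigma\succ0$, then $\bm C_1=(\bm K_1+\lambda\bm I)^{-1}\bm K_1$ satisfies
\begin{equation}\label{eq:push}
n\bm C_1=\Phi^\top(\Phi\Phi^\top/n+\lambda'\Sigma^{-1})^{-1}\Phi .
\end{equation}

In case (i), let $\bm K_1$ be the noiseless kernel matrix. The columns of $\Phi$ are $\varphi(z_a)$. The fixed matrix $\Sigma$ is positive definite because every monomial of degree at most $q$ has positive weight in the kernel.

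In case (ii), obtain $\bm K_1$ from the noiseless kernel matrix by truncating the series of the factor $\exp(\bm x^\top\bm y/\varsigma^2)$ after degree $q$. The columns of $\Phi$ are $\exp(-\|g(z_a)\|^2/(2\varsigma^2))\varphi(z_a)$, and $\|\Sigma^{-1}\|=O(\varsigma^{2q})$. Thus $\lambda'\Sigma^{-1}=O(1/\varsigma)$. The truncation changes each entry by $O(\varsigma^{-2q-2})=O(\lambda'/\varsigma)$.

In both cases, \eqref{eq:push} and the law of large numbers give \eqref{eq:order} for $\bm C_1$, with $1/(2q)$ in place of $1/q$. The norm $\|X\|_*=n\max_{a,b}|X_{ab}|$ is submultiplicative, and
\[
\bm C-\bm C_1=(\bm I-\bm C_1)\,\lambda^{-1}(\bm K-\bm K_1)\,(\bm I-\bm C).
\]
We can make $\|\lambda^{-1}(\bm K-\bm K_1)\|_*$ arbitrarily small, uniformly in $n$, by taking $\varsigma$ large in case (ii) and then $\xi$ small. Since $\|\bm C_1\|_*$ is bounded, this gives $\|\bm C-\bm C_1\|_*\le1/(2q)$.
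\end{proof}

\subsection{Proof for Theorem \ref{thm:cut}}
\begin{proof}
Choose $\ell_0$ with $2^{-\ell_0}\le\alpha_0$. For $\alpha=2^{-\ell}$ and the corresponding $T=T_\ell$, define
\[
e_\ell(z)=\int|E(z,\cdot)|\,\mathbf 1_{\{|E(z,\cdot)|>c_0T_\ell\}}\,d\mu,\qquad \eta_\ell=T_\ell\int e_\ell\,d\mu .
\]
The $T_\ell$ grow geometrically, so Lemma \ref{lem:budget} gives
\begin{equation}\label{eq:scales}
\sum_{\ell>\ell_0}\eta_\ell=\iint|E|\sum_{\ell>\ell_0:\ c_0T_\ell<|E|}T_\ell\ d\mu\,d\mu\lesssim\iint E^2\,d\mu\,d\mu\lesssim1 .
\end{equation}
It suffices to prove $\err(\mathcal S_\ell)\lesssim\eta_\ell/\beta+o(1)$ for each fixed $\ell$. We drop the index $\ell$, and note that $T\alpha\rho=1/T$.

\emph{Step 1: good columns.} Call $a$ good if $e(z_a)\le\delta_0c_0T\alpha$. Good indices are regular. By Markov's inequality, the number of other indices is $\lesssim\rho\eta n+o(n)$. Since $r\ge2$, \eqref{eq:upper} gives
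\[
\int|M(z,\cdot)|\,\mathbf 1_{\{|M(z,\cdot)|>T\}}\,d\mu\lesssim\rho^{(r-1)/2}=T\alpha .
\]
Use $|U|\le|M|+|E|$, splitting $|M|$ at $T$ and $|E|$ at $c_0T$. By Lemma \ref{lem:keep}(i), the kept entries of a good column have sum $\lesssim T\tau$, and each of them is at least $c_0T$. Hence
\begin{equation}\label{eq:B}
B_{ba}\gtrsim1/\tau\qquad\text{if $a$ is good and $a\to b$.}
\end{equation}

\emph{Step 2: the true partition has a small cut.} Between different spheres $U=E$. By Lemma \ref{lem:keep}(i), a good column $a$ puts weight at most $2e(z_a)/(c_0T\alpha)+o(1)$ on the other spheres. Any other column has total weight one. The total weight between different spheres is therefore $\lesssim\rho\eta n+o(n)$. All degrees are at least $1/2$, so
\begin{equation}\label{eq:true}
\MN(\mathcal S^*)\lesssim\rho\eta+o(1).
\end{equation}

\emph{Step 3: cutting a manifold is expensive.} We first show that, for all sets $S$ of indices simultaneously, with $f=\mathbf 1_S$,
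\begin{equation}\label{eq:iso}
\sum_j\min\{|S_j^*\cap S|,|S_j^*\setminus S|\}\lesssim\frac1{nh^{r+1}}\sum_{a\sim a'}|f_a-f_{a'}| .
\end{equation}
Work on one sphere. Let $I_z$ be the set of indices within distance $h/4$ of $z$, and put
\[
\chi_a(z)=\Big(1-\frac{4\theta(z,z_a)}h\Big)_+,\qquad
u=\frac{\sum_a\chi_af_a}{\sum_a\chi_a},\qquad
V(z)=\frac{\sum_{a,a'\in I_z}|f_a-f_{a'}|}{(nh^r)^2}.
\]
Both $|I_z|$ and $\sum_a\chi_a(z)$ are of order $nh^r$, uniformly in $z$. Hence $\sum_{a\in I_z}|f_a-u(z)|\lesssim nh^rV(z)$. Since $\nabla u=\sum_a(f_a-u)\nabla\chi_a/\sum_a\chi_a$, we also have $|\nabla u|\lesssim V/h$ almost everywhere. Let $\bar u=\int u\,d\omega$. The $L^1$ Poincar\'e inequality on the sphere gives
\[
\sum_a|f_a-\bar u|\lesssim n\int(V+|u-\bar u|)\,d\omega\lesssim\frac nh\int V\,d\omega\lesssim\frac1{nh^{r+1}}\sum_{a\sim a'}|f_a-f_{a'}| .
\]
This proves \eqref{eq:iso}.

By Lemma \ref{lem:keep}(ii) and \eqref{eq:B}, pairs of good indices contribute $\lesssim\tau\,\Cut(S,S^c)$ to the last sum. Every other index belongs to $O(nh^r)$ pairs. Therefore
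\begin{equation}\label{eq:stable}
\sum_j\min\{|S_j^*\cap S|,|S_j^*\setminus S|\}\lesssim\Cut(S,S^c)/\rho+\eta n+o(n).
\end{equation}

\emph{Step 4: conclusion.} Let $\{S_1,\dots,S_k\}$ be the minimizer. The partition $\mathcal S^*$ is admissible and the total volume is $n$, so $\sum_i\Cut(S_i,S_i^c)\le n\,\MN(\mathcal S^*)$. Let $S_{i(j)}$ be a cluster containing the largest part of $S_j^*$. By \eqref{eq:true} and \eqref{eq:stable},
\[
\Delta:=\sum_j|S_j^*\setminus S_{i(j)}|\le\sum_{i,j}\min\{|S_j^*\cap S_i|,|S_j^*\setminus S_i|\}\lesssim\eta n+o(n).
\]
If $\Delta<\beta n$, the size constraint forces $j\mapsto i(j)$ to be a bijection, and the error is at most $\Delta/n$. Otherwise the error is at most $1\le\Delta/(\beta n)$. Summing over the $J$ thresholds and using \eqref{eq:scales} completes the proof.
\end{proof}

\subsection{Proof for Theorem \ref{thm:curve}}
Now $r=1$. The space $H_N$ consists of the trigonometric polynomials of degree at most $N$, the kernel $\Pi_N$ is the Dirichlet kernel, and $T=1/\alpha$. We need pointwise information about $H\ominus W$.

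\begin{lemma}\label{lem:defect}
There is a finite set $Y\subset Z$, meeting every circle, with the following property. Let $d(z)$ be the distance from $z$ to $Y$, and let $\psi=\sqrt q/(1+qd)$. For large $q$, every $f\in H\ominus W$ is a sum $f_1+f_2+f_3$ of elements of $H$ such that
\[
|f_1|\lesssim\|f\|\,\psi,\qquad \|f_2\|_\infty\lesssim\|f_2\|\le\|f\|,\qquad \|f_3\|\lesssim q^{-1/2}\|f\| .
\]
Consequently,
\begin{equation}\label{eq:Q}
\|Q(z,\cdot)\|\lesssim1+\psi(z),\qquad |Q(z,z')|\lesssim(1+\psi(z))(1+\psi(z')).
\end{equation}
\end{lemma}
\begin{proof}
\emph{A large subspace of $W$.} Parametrize $Z_j$ by the angle $t$, and write $p=p_j$. By (a), some coordinate $x(t)$ of $g_j$ has degree exactly $p$. By cancelling extreme Fourier coefficients one at a time, we can write every element of $H_{pN}$ as $\sum_{|\nu|\le p}e^{\mathrm i\nu t}F_\nu(x(t))$ with $\deg F_\nu\le N$.

By (b), the finitely many functions $e^{\mathrm i\nu t}$ are rational functions of $g_j$. Let $F$ be a common denominator. By (c), some real polynomial $F'$ vanishes on the other curves but not identically on curve $j$. Put $u_j=(|F|^2F'^2)\circ g_j$, a nonzero nonnegative trigonometric polynomial. Multiplication by $u_j$ clears the denominators, and the resulting polynomials vanish on the other curves. So for a constant $s$,
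\[
H':=\bigoplus_ju_jH_{N_j-s}\subset W .
\]
After multiplying $u_j$ by $1-\cos t$ and increasing $s$, we may assume that each $u_j$ has a real zero. Let $Y$ be the set of all these zeros.

Factor $u_j=u_j'u_j''$, where $u_j'$ is a product of factors $1-\cos(t-y)$ and $u_j''$ has no real zero. Put
\[
H''=\bigoplus_ju_j''H_{N_j-s+\deg u_j'}\subset H,\qquad \mathcal D=H\ominus H''.
\]
Then $H'$ is the subspace of $H''$ defined by a fixed finite list of conditions $f^{(l)}(y)=0$, with $y\in Y$. Hence $H\ominus W$ lies in the span of $\mathcal D$ and the representers of these functionals.

\emph{Functions in $\mathcal D$ are bounded.} If $f\in\mathcal D$, then on circle $j$ the function $u_j''f$ lies in $H_{N_j+s}\ominus H_{N_j-s}$. The projection kernel of this space is $P^w_{N_j+s}-P^w_{N_j-s}$, whose rows have norm $O(1)$ by \eqref{eq:row}. Since $|u_j''|$ is bounded below, we get $\|f\|_\infty\lesssim\|f\|$.

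\emph{The representers are localized.} With $N=N_j$, the functional $f\mapsto N^{-l-1/2}f^{(l)}(y)$ is represented in $L^2(\omega)$ by
\[
v_{y,l}(t)=N^{-1/2}\sum_{|\nu|\le N}(-\mathrm i\nu/N)^le^{\mathrm i\nu(t-y)} .
\]
Summation by parts gives $|v_{y,l}|\lesssim\sqrt q/(1+q\,\theta(y,\cdot))$. In particular, inner products for different $y$ tend to zero. For one $y$, the Gram matrix in $L^2(\omega)$ tends to that of the functions $(-\mathrm ix)^l$ on $[-1,1]$. So the full Gram matrix is bounded below, uniformly for large $q$.

By \eqref{eq:korous}, the weighted representer $\tilde v_{y,l}=w(y)G^{-1}v_{y,l}$ is within $O(q^{-1/2})$ of $v_{y,l}$ in norm. Its projection onto $\mathcal D$ also has norm $O(q^{-1/2})$. Indeed, for $f\in\mathcal D$, Bernstein's inequality gives $N^{-l-1/2}|f^{(l)}(y)|\le N^{-1/2}\|f\|_\infty\lesssim q^{-1/2}\|f\|$.

\emph{The decomposition.} Given $f\in H\ominus W$, let $f_2$ be its projection onto $\mathcal D$. Then $f-f_2$ is a combination of the components of the $\tilde v_{y,l}$ orthogonal to $\mathcal D$. These components are within $O(q^{-1/2})$ of the $v_{y,l}$, so the coefficients are $O(\|f\|)$. Let $f_1$ be the same combination of the $v_{y,l}$, and let $f_3$ be the remainder. This gives the three bounds.

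Finally, $\|f_3\|_\infty\lesssim\sqrt q\|f_3\|$ because $f_3\in H$. Thus $|f|\lesssim(1+\psi)\|f\|$ on $H\ominus W$, which implies \eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Let $R$ be a large constant, chosen in Step 2. Call a point, or the index of a sample,
\[
\text{\emph{far} if } d\ge q^{-1/2},\qquad \text{\emph{middle} if } R/q<d<q^{-1/2},\qquad \text{\emph{near} if } d\le R/q .
\]
On far points $\psi\le1$. The other points have measure $O(q^{-1/2})$, and $\int\psi\,d\mu\lesssim q^{-1/2}\log q$. For $f\in\mathbb R^n$, write $\mathcal E(f)=\frac12\sum_{a,b}A_{ab}(f_a-f_b)^2$.

\emph{Step 1: far columns.} By \eqref{eq:split} and Chebyshev's inequality, $\mu\{|E_0(z,\cdot)|>c_0T/2\}\lesssim\alpha^2$. By \eqref{eq:Q}, $w(z)|Q(z,z')|\lesssim1$ when both points are far. We decrease $\alpha_0$ so that the first quantity is at most $\delta_0\alpha/2$ and the second is at most $c_0T/2$. Then for large $q$ all far indices are regular. By Lemma \ref{lem:keep}(i), no kept entry joins far samples of different circles. This proves (i).

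From now on constants may depend on $\alpha$. By Lemma \ref{lem:keep}(i) and \eqref{eq:Q}, a far column puts weight
\[
\lesssim\int_{\{d<q^{-1/2}\}}(1+\psi)\,d\mu\lesssim q^{-1/2}\log q
\]
on other circles. Only $O(nq^{-1/2})$ columns are not far. Hence
\begin{equation}\label{eq:small}
\sum_{i\le k}\sigma_i\le\MN(\mathcal S^*)\lesssim q^{-1/2}\log q,
\end{equation}
where the first inequality is the variational principle.

For far $z$, \eqref{eq:split} and \eqref{eq:Q} also give
\begin{equation}\label{eq:L1}
\int|U(z,\cdot)|\,d\mu\lesssim\log q .
\end{equation}
So $B_{ba}\gtrsim1/(n\log q)$ when $a$ is far and $a\to b$. Divide each circle into arcs of length between $h/8$ and $h/4$. There are $O(1)$ arcs, and each contains $\gtrsim n$ far samples. Samples in equal or adjacent arcs satisfy $a\sim a'$. Suppose that $f$ sums to zero on the far samples of each circle. Comparing its means on successive arcs and applying Lemma \ref{lem:keep}(ii), we obtain
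\begin{equation}\label{eq:far}
\sum_{a\text{ far}}f_a^2\lesssim\frac1n\sum_{a\sim a'\text{ far}}(f_a-f_{a'})^2\lesssim\log q\cdot\mathcal E(f).
\end{equation}
It remains to exclude small eigenvalues caused by the samples close to $Y$.

\emph{Step 2: middle columns reach the far region.} Let $z$ be middle, and let $I=\int_{\text{far}}|U(z,\cdot)|\,d\mu$. Apply Lemma \ref{lem:defect} to $w(z)Q(z,\cdot)$, whose norm is $\lesssim\sqrt q/R$ for large $q$. This gives
\[
U(z,\cdot)=\Pi(z,\cdot)-f_1-f_2+e,\qquad |f_1|\lesssim\frac1{Rd},\qquad \|e\|\lesssim1,
\]
where $e=E_0(z,\cdot)-f_3$ and the constants do not depend on $R\ge1$.

Since $\|f_2\|_\infty\lesssim\|f_2\|$, there is a constant $t_0>0$ such that $\{d\ge t_0\}$ carries at least half of $\|f_2\|^2$. Both $\Pi(z,\cdot)$ and $f_1$ are bounded on that set, so
\[
\|f_2\|_\infty\lesssim\int_{\{d\ge t_0\}}|f_2|\,d\mu\lesssim I+1 .
\]
Next, integrate over $\{t\le\theta(z,\cdot)\le2t\}$ for a small constant $t$. For large $q$ this set is far, and $d\ge t/2$ on it. The integral of $|\Pi(z,\cdot)|$ over it is at least a positive constant independent of $t$. Thus
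\[
1\lesssim I+1/R+t(I+1)+\sqrt t .
\]
Fix $t$ small and $R$ large to conclude that $I\gtrsim1$. Moreover, $\int|f_1|\,d\mu\lesssim\sqrt q\int\psi\,d\mu\lesssim\log q$. Therefore
\begin{equation}\label{eq:mid}
\int|U(z,\cdot)|\,d\mu\lesssim\log q+\|f_2\|_\infty\lesssim I\log q .
\end{equation}

\emph{Step 3: near columns leave the near region.} We use the trigonometric Remez inequality \cite[Theorem 5.1.2]{BE}: if $v\in H_N$ and $|v|\le1$ outside a set of length $s\le\pi/2$, then $\|v\|_\infty\le e^{4Ns}$. On each circle, let $s$ be twice the length of the near region, so that $N_js=O(1)$. Then any $v\in H_{N_j}$ satisfies $|v|\gtrsim\|v\|_\infty$ on a set of length at least $s$. At least $s/2$ of this length is not near. Applying this to $U(z,\cdot)$ on each circle gives
\begin{equation}\label{eq:near}
\int_{\text{not near}}|U(z,\cdot)|\,d\mu\gtrsim\int|U(z,\cdot)|\,d\mu\ge w(z)\qquad\text{for every }z.
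\end{equation}
The last inequality holds because $1\in W$, so that $\int P(z,\cdot)\,d\mu=1$.

\emph{Step 4: the spectral gap.} Consider a set of indices whose complement has at most $\tau/2$ elements. Each column keeps at least the $\tau/2$ largest entries in this set, and hence a fraction $\gtrsim1$ of their total. By \eqref{eq:mid} and \eqref{eq:near},
\[
\sum_{b\text{ far}}B_{ba}\gtrsim\frac1{\log q}\quad(a\text{ middle}),\qquad
\sum_{b\text{ not near}}B_{ba}\gtrsim1\quad(a\text{ near}).
\]
By \eqref{eq:near}, the kept entries of every column have sum $\gtrsim n$, so $B_{ba}\lesssim\widehat U_{ab}/n$. The symmetry of $P$ and \eqref{eq:L1} then give $\sum_aB_{ba}\lesssim\log q$ for far $b$. Since $|P|\lesssim q$ and only $O(n/q)$ samples are near, we also have $\sum_{a\text{ near}}B_{ba}\lesssim1$ for every $b$.

Multiply $f_a^2\le2(f_a-f_b)^2+2f_b^2$ by $B_{ba}$ and sum. The four bounds above yield
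\[
\sum_{a\text{ middle}}f_a^2\lesssim\log q\Big(\mathcal E(f)+\log q\sum_{b\text{ far}}f_b^2\Big),\qquad
\sum_{a\text{ near}}f_a^2\lesssim\mathcal E(f)+\sum_{b\text{ not near}}f_b^2 .
\]
Together with \eqref{eq:far}, this gives $\sum_af_a^2\lesssim\log^3q\cdot\mathcal E(f)$ on a subspace of codimension $k$. The columns of $\bm B$ sum to one, so
\[
\sum_aD_{aa}f_a^2=\tfrac12\sum_af_a^2+\tfrac12\sum_{a,b}B_{ba}f_b^2\le\tfrac32\sum_af_a^2+2\mathcal E(f).
\]
By the Courant--Fischer theorem, $\sigma_{k+1}\gtrsim1/\log^3q$. With \eqref{eq:small}, this proves (ii) and (iii).

\emph{Step 5: rounding.} This step is standard; compare \cite{PSZ}. Let $\delta=\MN(\mathcal S^*)/\sigma_{k+1}\lesssim q^{-1/2}\log^4q$. Let $\bm V$ contain the first $k$ eigenvectors, and let $\bm V_0$ have columns $\bm D^{1/2}\mathbf 1_{S_j^*}/\sqrt{\Vol(S_j^*)}$. Since $\textup{Tr}(\bm V_0^\top\bm L\bm V_0)=\MN(\mathcal S^*)$, we have $\|(\bm I-\bm V\bm V^\top)\bm V_0\|_F^2\le\delta$. Hence $\|\bm V-\bm V_0\bm O\|_F^2\le2\delta$ for an orthogonal matrix $\bm O$.

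Each row of $\bm V_0$ has squared norm at least $1/(2n)$. After normalization, the rows of $\bm V$ are therefore within total squared distance $16n\delta$ of $k$ orthonormal vectors, one for each true class. So the $k$-means solution has cost $O(n\delta)$. All but $O(n\delta)$ samples are then assigned to a center within $1/2$ of the vector of their class. Every class has $\gtrsim n$ samples, so for large $q$ the centers correspond bijectively to the classes. This proves (iv).
\end{proof}

\subsection{Proof for Proposition \ref{prop:need}}
\begin{proof}
Let $\epsilon=\pm1$ label the circle. Then $W=\{f+\epsilon f':f\in H_q,\ f'\in H_{q-1}\}$, and so $P=\Pi_q+\epsilon\epsilon'\Pi_{q-1}$. At angular difference $t$, the affinity $|P|$ equals $2|\sin(qt)\cot(t/2)|$ within a circle and $2|\cos(qt)|$ between the circles.

The degree is constant, and the functions $e^{\mathrm i\nu t}$ and $\epsilon e^{\mathrm i\nu t}$ form a basis of eigenfunctions. The kernel is positive almost everywhere, so only the constants have eigenvalue zero. Up to a common positive factor, the eigenvalue of the label function $\epsilon$ is
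\[
2\int_0^{2\pi}2|\cos qt|\,\frac{dt}{2\pi}=\frac8\pi ,
\]
and the eigenvalue of $e^{\mathrm it}$ is
\[
\int_0^{2\pi}(1-\cos t)\big(2|\sin(qt)\cot(t/2)|+2|\cos qt|\big)\frac{dt}{2\pi}\ \longrightarrow\ \frac8{\pi^2}+\frac4\pi<\frac8\pi .
\]
For large $q$, the smallest positive eigenvalue therefore belongs only to frequencies $\nu\ne0$. These occur in pairs $\pm\nu$, and their eigenfunctions have mean zero on each circle.
\end{proof}

\end{document}
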